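\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,fullpage,parskip,hyperref}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\mathrm d}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cM}{\mathcal M}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\begin{document}

\title{Optimal liquidation under small instantaneous impact:\\ sharp rates, boundary layers and the first-order cost}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study single-asset liquidation with transient impact, stochastic resilience and market risk as the instantaneous impact factor $\eta$ tends to zero. In a diffusive factor model, Horst and Kivman proved that the optimal portfolios converge in the Skorohod $\cM_2$ sense, without a rate. We allow for a general filtration and bounded coefficients, with resilience bounded away from zero, and determine the exact order of the excess cost. For RCLL coefficients whose predictable jumps are confined to finitely many deterministic dates, we approximate the optimal portfolio uniformly on the whole trading interval by an explicit process. This yields a necessary and sufficient condition for convergence in the $\cM_1$, and equivalently the $\cM_2$, sense. If in addition the limiting portfolio is an $\cH^2$ semimartingale, we compute the coefficient of $\sqrt\eta$ in the optimal cost. Under strict liquidation it is a weighted quadratic variation of the limiting portfolio, less an explicit gain from trading ahead of the deterministic dates.
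\end{abstract}

\section{Introduction}

Models of optimal trade execution usually describe illiquidity in one of two ways. Following Almgren and Chriss~\cite{AC}, a quadratic cost is charged on the trading rate, and portfolios are absolutely continuous. Following Obizhaeva and Wang~\cite{OW}, trades have an impact that decays over time. Optimal portfolios then contain block trades and, in a random environment, may have infinite variation; see Ackermann et al.~\cite{AKU1,AKU2}. Graewe and Horst~\cite{GH} and Horst and Xia~\cite{HX} combined both effects in a model with stochastic resilience.

Horst and Kivman~\cite{HK} showed that the combined model approaches an Obizhaeva--Wang model when the instantaneous impact factor $\eta$ vanishes. They assume that the filtration is Brownian and that the resilience $\rho$ and the risk coefficient $\lambda$ are smooth functions of a diffusion. They also require the terminal penalty $N$ to exceed the transient impact factor $\gamma$ by at least one. They prove that the optimal portfolios converge in probability, in the Skorohod $\cM_2$ sense, to a semimartingale $\hat X^0$ that is optimal for $\eta=0$. Their result gives no rate and does not describe how the block trades of $\hat X^0$ are executed when $\eta>0$.

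This paper strengthens their theorem in three ways. The filtration is general, the coefficients are bounded, $\rho$ is bounded away from zero, and all $N\in[\gamma,\infty]$ are allowed.

First, without further assumptions, the excess cost is bounded above and below by multiples of $\sqrt\eta+w_\kappa(\sqrt\eta)$, where $w_\kappa$ is the squared $L^2$ modulus of continuity of $\kappa=\rho/(\lambda+2\gamma\rho)$ (Theorem~\ref{thmRate}).

Second, suppose that the coefficients are RCLL and jump only at totally inaccessible times or at finitely many deterministic dates, which we interpret as scheduled announcements. We approximate the optimal portfolio uniformly on $[0,T]$, including the layers around all block trades (Theorem~\ref{thmPath}). Without announcements, the portfolios converge in the stronger $\cM_1$ sense if and only if $(N-\gamma)/\sqrt\eta\to\infty$. With announcements, one more explicit condition is needed, and even $\cM_2$ convergence fails if it is violated.

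Third, if in addition $\hat X^0$ is an $\cH^2$ semimartingale, we find the exact first-order term of the value (Theorem~\ref{thmCost}). In the setting of \cite{HK} the result reads
\begin{equation}\label{eqIntro}
V^{\eta,N}=V^0+\frac{\sqrt\eta}2\,\E\bigg[\int_{[0,T]}\sqrt{\lambda_t+2\gamma\rho_t}\;\dd[\hat X^0]_t\bigg]+o(\sqrt\eta),
\end{equation}
where the quadratic variation includes the initial and the terminal block trade. Coefficients that jump at random predictable times, such as hitting times of a diffusion, are covered by the first result only.

The closest quantitative work is that of Nutz and Voss~\cite{NV}. They bound the value of a quadratic tracking problem from both sides in terms of an $L^2$ modulus of the target. For tracking with a constant weight, they identify the leading constant in benchmark cases, including continuous martingales and deterministic targets with finitely many jumps. For an execution model with deterministic coefficients and a random terminal position they obtain the bound $O(\sqrt\eta)$. They show that it is sharp for constant coefficients and a deterministic terminal position, a case solved explicitly by Chen et al.~\cite{CHT}. Theorem~\ref{thmRate} adapts their use of the modulus to random coefficients and market risk. Our main results, Theorems~\ref{thmPath} and~\ref{thmCost}, go beyond the order of convergence. Our method also gives the exact constant in a model of their type (Proposition~\ref{propTarget}).

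Our work is also related to the literature on small quadratic costs in portfolio choice and tracking. For continuous It\^o targets, Moreau et al.~\cite{MMS} and Cai et al.~\cite{CRT} obtain leading-order losses given by a weighted quadratic variation. The rule of trading towards the target at a speed of order $\eta^{-1/2}$ is taken from this literature. Bank et al.~\cite{BSV} and Bank and Vo{\ss}~\cite{BV} solve tracking problems for a fixed cost parameter and show that the optimizer anticipates future moves of the target. We use their feedback form in Lemma~\ref{lemMax}. The role of the $\cM_1$ topology in models with transient impact was emphasized by Becherer et al.~\cite{BBF}.

The main difficulty is that the excess cost is a tracking functional that is nonlocal in time. Its weight is random, need not be a semimartingale and may jump together with the target. We do not analyze the singular BSDE system used in \cite{HK}. Instead, we show that an explicit process almost satisfies the first-order condition in an $\eta$-dependent energy norm. This gives the value to first order and, by a Sobolev inequality, the path in the supremum norm. A maximum principle then removes the semimartingale assumption from the statement on paths.

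Section~\ref{secMain} introduces the model and states the results, which are proved in Sections~\ref{secP1} and~\ref{secP2}. The underlying results on tracking problems are established in abstract form in two appendices.

{\bf Notation.} The filtration $\{\mathcal F_t\}_{t\in[0,T]}$ satisfies the usual conditions, $\mathcal F_0$ is trivial and $\E_t:=\E[\,\cdot\,|\mathcal F_t]$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega\times[0,T])$. For a process $g$, not necessarily adapted, let
\[
g^*:=\sup_{t\le T}|g_t|,\qquad \|g\|_*^2:=\E[(g^*)^2],\qquad \|g\|_\eps^2:=\|g\|^2+\eps^2\|\dot g\|^2,
\]
the last for absolutely continuous $g$. The Hilbert space of adapted, absolutely continuous $g$ with $g_0=0$ and $\|\dot g\|<\infty$ is denoted by $\cA$. A semimartingale belongs to $\cH^q$ if it is the sum of a local martingale $M$ with $[M]_T^{1/2}\in L^q$ and a process whose total variation is in $L^q$. Its canonical decomposition then has the same properties. Stochastic integrals and quadratic variations are taken over $(0,T]$ unless stated otherwise. Constants $c,C>0$ may change from line to line and never depend on $\eta$ or $N$.

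\section{Problem formulation and main results}\label{secMain}

\subsection{The model, its limit and the order of convergence}\label{secModel}

An investor holds $x_0>0$ shares and chooses a portfolio process $X\in x_0+\cA$. Her transient impact follows $\dd Y_t=\gamma\,\dd X_t-\rho_tY_t\,\dd t$ with $Y_0=0$. As in \cite{HK}, she minimizes
\[
J^{\eta,N}(X):=\E\bigg[\frac\eta2\int_0^T\dot X_t^2\,\dd t+\int_0^TY_t\,\dd X_t+\frac12\int_0^T\lambda_tX_t^2\,\dd t+\frac N2X_T^2-X_TY_T\bigg].
\]
The case $N=\infty$ stands for the constraint $X_T=0$, with $\infty\cdot0=0$. We assume that $\gamma>0$ is constant and that $\rho$ and $\lambda$ are progressively measurable with
\[
0<\underline\rho\le\rho\le\overline\rho,\qquad0\le\lambda\le\overline\lambda
\]
for constants $\underline\rho,\overline\rho,\overline\lambda$. For $\eta\in(0,T^2]$ and $N\in[\gamma,\infty]$ we put
\[
\eps:=\sqrt\eta,\qquad\nu:=\frac{N-\gamma}{\sqrt\eta}\in[0,\infty],\qquad\varphi:=\sqrt{\lambda+2\gamma\rho},\qquad\kappa:=\frac\rho{\varphi^2}\le\frac1{2\gamma}.
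\]

The process $Z:=\gamma X-Y$ solves
\begin{equation}\label{eqZ}
\dot Z=\rho(\gamma X-Z),\qquad Z_0=\gamma x_0.
\end{equation}
Since $\gamma\int_0^TY\,\dd X=\frac12Y_T^2+\int_0^T\rho Y^2\,\dd t$, we have
\begin{equation}\label{eqSplit}
J^{\eta,N}(X)=J^0(X)+\frac{\eps^2}2\|\dot X\|^2+\frac{\eps\nu}2\E[X_T^2],
\end{equation}
where
\[
J^0(X):=\E\bigg[\frac{Z_T^2}{2\gamma}+\int_0^T\Big(\frac{\rho_t}\gamma(\gamma X_t-Z_t)^2+\frac{\lambda_t}2X_t^2\Big)\dd t\bigg].
\]
Thus $J^{\eta,N}$ is strictly convex, coercive and lower semicontinuous. We denote its minimizer by $\hat X^{\eta,N}$ and its minimum by $V^{\eta,N}$.

Through \eqref{eqZ}, the functional $J^0$ is defined for every progressively measurable $X$ with $\|X\|<\infty$. On liquidating semimartingale strategies it agrees with the cost functional of the limiting model in \cite{HK}. This extension, and its solution as a linear-quadratic problem, are due to Ackermann et al.~\cite{AKU2}. The following lemma records the solution found in \cite{AKU2,HK} for a general filtration.

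\begin{lemma}\label{lemLimit}
There is a unique RCLL process $B$ with values in $[0,1]$ such that
\begin{equation}\label{eqB}
B_t=\E_t\bigg[1+\int_t^T\rho_u\big(2(1-B_u)-\gamma\kappa_u(2-B_u)^2\big)\dd u\bigg].
\end{equation}
Let
\[
\hat Z_t:=\gamma x_0\exp\bigg(-\int_0^t\rho_u\big(1-\gamma\kappa_u(2-B_u)\big)\dd u\bigg),\qquad G:=(2-B)\hat Z,\qquad S:=\kappa G.
\]
Then $c\le S\le x_0-c$. Up to null sets, $S$ is the unique minimizer of $J^0$, and $V^0:=J^0(S)=\frac12\gamma x_0^2B_0$.
\end{lemma}

The limiting portfolio process is $\hat X^0:=S\,\mathbf 1_{[0,T)}$, with $\hat X^0_{0-}:=x_0$. For a process $f$, let
\[
w_f(\delta):=\sup_{0\le u\le\delta}\E\int_u^T(f_t-f_{t-u})^2\,\dd t.
\]
If $\|f\|<\infty$, then $w_f(\delta)\to0$ as $\delta\to0$, because translations are continuous in $L^2$. The following theorem therefore implies that $V^{\eta,N}\to V^0$ under the standing assumptions alone.

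\begin{theorem}\label{thmRate}
There are constants $c,C>0$, depending only on $T,\gamma,x_0,\underline\rho,\overline\rho,\overline\lambda$, such that for all $\eta\in(0,T^2]$ and $N\in[\gamma,\infty]$,
\[
c\big(\sqrt\eta+w_\kappa(\sqrt\eta)\big)\le V^{\eta,N}-V^0\le C\big(\sqrt\eta+w_\kappa(\sqrt\eta)\big)
\]
and $\|\hat X^{\eta,N}-\hat X^0\|^2\le C(V^{\eta,N}-V^0)$.
\end{theorem}

The excess cost is never of smaller order than $\sqrt\eta$, and its order depends on the coefficients only through the ratio $\lambda/\rho$. For a risk-neutral investor the order is $\sqrt\eta$, however irregular the resilience is.

\subsection{Boundary layers and the first-order cost}\label{secFine}

We say that an adapted RCLL process $f$ has \emph{no predictable jumps outside} a set $\cD$ if, for every predictable time $\tau$, we have $\Delta f_\tau=0$ a.s.\ on $\{\tau\in(0,T]\setminus\cD\}$.

\begin{assumption}\label{assJump}
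The processes $\rho$ and $\lambda$ are RCLL and have no predictable jumps outside a finite deterministic set $\cD\subset(0,T)$.
\end{assumption}

The assumption holds with $\cD=\emptyset$ for all continuous coefficients and for coefficients driven by a finite-state Markov chain with bounded rates. Continuity at $T$ is no restriction, since $\rho_T$ and $\lambda_T$ do not affect the cost. Under the assumption, $S$ is RCLL and $S_T=S_{T-}$.

\subsubsection{Convergence of the portfolio process}

We first motivate the approximating process. On short time scales, twice the excess cost is close to $\E\int(\varphi^2(X-S)^2+\eps^2\dot X^2)\,\dd t$. This suggests following $S$ by means of the solution $U$ to
\begin{equation}\label{eqU}
\eps\dot U=\varphi(S-U),\qquad U_0=x_0.
\end{equation}
Closing a gap of size $y$ in this way costs about $\eps\varphi y^2$. At a date $s\in\cD$, the investor can trade an $\mathcal F_{s-}$-measurable amount $\theta$ in advance, and should minimize $\E[\varphi_{s-}\theta^2+\varphi_s(\Delta S_s-\theta)^2]$. At the terminal time she should minimize $\varphi_T\theta^2+\nu(S_T+\theta)^2$. The minimizers are
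\begin{equation}\label{eqTheta}
\theta_s:=\frac{\E[\varphi_s\Delta S_s|\mathcal F_{s-}]}{\varphi_{s-}+\E[\varphi_s|\mathcal F_{s-}]}\quad(s\in\cD),\qquad\theta_T:=-\frac\nu{\nu+\varphi_T}S_T,
\end{equation}
where $\nu/(\nu+\varphi_T):=1$ for $\nu=\infty$. We therefore define
\begin{equation}\label{eqProfile}
\bar X^{\eta,N}:=U+\sum_{s\in\cD\cup\{T\}}\theta_s\ell^s,\qquad
\ell^s_t:=\begin{cases}\exp(-\varphi_{s-}(s-t)/\eps),&t\le s,\\ \exp(-\varphi_s(t-s)/\eps),&t>s.\end{cases}
\end{equation}
This process is not adapted in general. An admissible version is constructed in Lemma~\ref{lemLayer}.

The completed graph of a path starts at $(0,x_0)$ and contains a vertical segment at each jump, including jumps at $0$ and $T$. The $\cM_2$ distance of two paths is the Hausdorff distance of their completed graphs. The $\cM_1$ distance is the infimum of the uniform distances between continuous, order-preserving parametrizations of these graphs. It dominates the $\cM_2$ distance and is dominated by the uniform distance; see \cite[Chapter 12]{Whitt}.

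\begin{theorem}\label{thmPath}
Let Assumption~\ref{assJump} hold.
\begin{itemize}
\item[i)] We have
\[
\lim_{\eta\to0}\ \sup_{N\in[\gamma,\infty]}\E\Big[\sup_{t\in[0,T]}\big|\hat X^{\eta,N}_t-\bar X^{\eta,N}_t\big|^2\Big]=0.
\]
\item[ii)] For any choice of $N=N(\eta)\in[\gamma,\infty]$, the following are equivalent as $\eta\to0$:
\begin{itemize}
\item[a)] $d_{\cM_1}(\hat X^{\eta,N},\hat X^0)\to0$ in probability;
\item[b)] $d_{\cM_2}(\hat X^{\eta,N},\hat X^0)\to0$ in probability;
\item[c)] $(N-\gamma)/\sqrt\eta\to\infty$ and, for each $s\in\cD$, $\theta_s$ lies a.s.\ in the closed interval with endpoints $0$ and $\Delta S_s$.
\end{itemize}
\end{itemize}
\end{theorem}

In \cite{HK} we have $\cD=\emptyset$ and $N\ge\gamma+1$, so c) holds. As $N(\eta)$ is arbitrary, the convergence is then uniform in $N\ge\gamma+1$. By \eqref{eqZ} and Theorem~\ref{thmRate}, part i) also shows that $\gamma\bar X^{\eta,N}-\hat Z$ approximates the optimal impact process in $\|\cdot\|_*$. The second condition in c) can fail in very simple models.

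\begin{example}
Let $\rho\equiv1$ and $\lambda=\Lambda\mathbf 1_{[s,T]}$, where $s\in(0,T)$ and $\Lambda\in\{0,1\}$ is a fair coin, and let the filtration be generated by $\lambda$. Then $S=G/\varphi^2$ and $\E[G_s]=G_{s-}$. Moreover $\varphi_s\ge\varphi_{s-}$, strictly on $\{\Lambda=1\}$. Hence
\[
\E[\varphi_s\Delta S_s]=\E[G_s/\varphi_s]-\E[\varphi_s]\,G_{s-}/\varphi_{s-}^2<0,
\]
so that $\theta_s<0$. The driver in \eqref{eqB} increases with $\lambda$. On $\{\Lambda=0\}$ we thus have $\Delta B_s\le0$ and $\Delta S_s\ge0$. The investor sells ahead of the announcement and buys back if the risk does not materialize. This round trip does not shrink as $\eta\to0$, and $\cM_2$ convergence fails even for $N=\infty$.
\end{example}

\subsubsection{Expansion of the optimal cost}

For $\nu\in[0,\infty]$ and $S\in\cH^2$, let
\begin{equation}\label{eqGamma}
\Gamma(\nu):=\E\bigg[\varphi_0(x_0-S_0)^2+\int_0^T\varphi_t\,\dd[S]_t-\sum_{s\in\cD}(\varphi_{s-}+\varphi_s)\theta_s^2+\frac{\nu\varphi_T}{\nu+\varphi_T}S_T^2\bigg].
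\end{equation}
In the integral, each jump of $S$ is weighted with the value of $\varphi$ after the jump. The sum is the gain from trading in advance. Net of this gain, a date $s\in\cD$ contributes $\E[\varphi_{s-}\theta_s^2+\varphi_s(\Delta S_s-\theta_s)^2]$. In particular, $\Gamma(\nu)\ge\varphi_0(x_0-S_0)^2>0$.

\begin{theorem}\label{thmCost}
Let Assumption~\ref{assJump} hold and let $S\in\cH^2$, which is the case if $\kappa\in\cH^q$ for some $q>2$. Then, as $\eta\to0$ and uniformly in $N\in[\gamma,\infty]$,
\[
V^{\eta,N}=\frac12\gamma x_0^2B_0+\frac{\sqrt\eta}2\,\Gamma\Big(\frac{N-\gamma}{\sqrt\eta}\Big)+o(\sqrt\eta)
\]
and $\|\hat X^{\eta,N}-\bar X^{\eta,N}\|_{\sqrt\eta}^2=o(\sqrt\eta)$.
\end{theorem}

In the factor model of \cite{HK}, $\kappa$ is an It\^o process with bounded coefficients, so the theorem applies and gives \eqref{eqIntro}. It also yields the exact size of the instantaneous cost and of the error in the portfolio.

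\begin{corollary}\label{corHalf}
In the setting of Theorem~\ref{thmCost}, let $\cD=\emptyset$ and $(N-\gamma)/\sqrt\eta\to\infty$. Then
\[
\sqrt\eta\,\big\|\partial_t\hat X^{\eta,N}\big\|^2\to\frac12\E\int_{[0,T]}\varphi\,\dd[\hat X^0],\qquad
\frac{\|\hat X^{\eta,N}-\hat X^0\|^2}{\sqrt\eta}\to\frac12\E\int_{[0,T]}\varphi^{-1}\,\dd[\hat X^0].
\]
In particular, instantaneous costs account for one half of $V^{\eta,N}-V^0$ in the limit.
\end{corollary}

\begin{example}
If $\lambda=0$ and $\rho$ is constant, then $[S]=0$ and both block trades have size $x_0/(2+\rho T)$. Hence
\[
V^{\eta,\infty}=\frac{\gamma x_0^2}{2+\rho T}+\frac{\sqrt{2\gamma\rho\eta}\;x_0^2}{(2+\rho T)^2}+o(\sqrt\eta).
\]
\end{example}

Finally, we consider a variant with time-varying depth and a random terminal position, of the type studied in \cite{NV}. Let $\rho$ and $\mu$ be deterministic RCLL functions of finite variation whose jumps lie in a finite set $\cD\subset(0,T)$, and assume that $\inf(2\rho+\mu)>0$. Put $\gamma_t:=\gamma_0\exp(\int_0^t\mu_u\,\dd u)$ with $\gamma_0>0$, and let $\dd Y=\gamma\,\dd X-\rho Y\dd t$, $Y_0=0$. Let $\Xi$ be the terminal value of some process in $x_0+\cA$, and define
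\[
V^\eta_\Xi:=\min\Big\{\E\int_0^TY_t\,\dd X_t+\frac\eta2\|\dot X\|^2:X\in x_0+\cA,\ X_T=\Xi\Big\}.
\]
The first term extends to progressively measurable portfolios; see \eqref{eqJXi}. Let $V^0_\Xi$ be the minimum of this extension.

\begin{proposition}\label{propTarget}
In this variant, the minimizer $S$ of the extended functional has a version in $\cH^2$ with $S_T=S_{T-}$. With $\varphi:=\sqrt{\gamma(2\rho+\mu)}$ and $\theta_s$, $s\in\cD$, as in \eqref{eqTheta},
\[
\lim_{\eta\to0}\frac{V^\eta_\Xi-V^0_\Xi}{\sqrt\eta}=\frac12\E\bigg[\varphi_0(x_0-S_0)^2+\int_0^T\varphi\,\dd[S]-\sum_{s\in\cD}(\varphi_{s-}+\varphi_s)\theta_s^2+\varphi_T(\Xi-S_T)^2\bigg].
\]
\end{proposition}

\section{Proofs for Section \ref{secModel}}\label{secP1}

We use the following standard fact. Let $f(t,b)$ be progressively measurable, bounded and uniformly Lipschitz in $b$, and let $\zeta$ be a constant. Then $B_t=\E_t[\zeta+\int_t^Tf(u,B_u)\dd u]$ has a unique bounded RCLL solution, and the comparison principle holds. This follows by Picard iteration and linearization and requires no assumption on the filtration.

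\subsection{Proof of Lemma \ref{lemLimit}}

Let $f(t,b):=\rho_t(2(1-b)-\gamma\kappa_t(2-b)^2)$ for $b\in[0,1]$, extended constantly in $b$ outside this interval. We have $f(t,1)\le0$. Since $\gamma\kappa\le\frac12$, we also have $f(t,b)\ge-\overline\rho b/2$ on $[0,1]$. By comparison, the solution with terminal value $1$ satisfies
\begin{equation}\label{eqBbound}
\exp(-\overline\rho(T-t)/2)\le B_t\le1.
\end{equation}
This proves existence and uniqueness, and shows that $B_{T-}=B_T$.

As $0\le\gamma\kappa(2-B)\le1$, the process $\hat Z$ takes values in $[\gamma x_0\exp(-\overline\rho T),\gamma x_0]$. Hence $c\le S\le(1-B/2)x_0\le x_0-c$. By the product rule,
\begin{equation}\label{eqG}
c\le G\le C,\qquad G=\text{bounded martingale}+\text{uniformly Lipschitz process}.
\end{equation}

Let $X$ be progressively measurable with $\|X\|<\infty$. The drift of $BZ^2/(2\gamma)$ and the running cost in $J^0$ add up to
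\[
\frac{\varphi^2}2X^2-\rho(2-B)XZ+\frac{Z^2}{2\gamma}\big(2\rho(1-B)-f(\cdot,B)\big)=\frac{\varphi^2}2\big(X-\kappa(2-B)Z\big)^2.
\]
The local martingale part of $BZ^2$ has an integrable supremum, because $BZ^2$ and its drift part do. Therefore
\[
J^0(X)=\frac12\gamma x_0^2B_0+\frac12\big\|\varphi\big(X-\kappa(2-B)Z\big)\big\|^2.
\]
For $X=S$ we have $Z=\hat Z$, and the last term vanishes. For general $X$, let $h:=X-S$. Then $Z-\hat Z=z^h$, where $z^h_t:=\gamma\int_0^t\exp(-\int_u^t\rho_r\,\dd r)\rho_uh_u\,\dd u$, and
\begin{equation}\label{eqQ}
2\big(J^0(X)-V^0\big)=Q(h):=\big\|\varphi\big(h-\kappa(2-B)z^h\big)\big\|^2.
\end{equation}
With $v:=h-\kappa(2-B)z^h$ we have $|\dot z^h|\le C(|v|+|z^h|)$. Gronwall's inequality gives $\|z^h\|\le C\|v\|$, and so $\|h\|\le C\|v\|$. Thus
\begin{equation}\label{eqCoerc}
c\|h\|^2\le Q(h)\le C\|h\|^2,
\end{equation}
which proves that $S$ is the unique minimizer.\qed

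Combining \eqref{eqSplit} and \eqref{eqQ}, we obtain the representation on which all further proofs rest:
\begin{equation}\label{eqExcess}
2\big(J^{\eta,N}(X)-V^0\big)=Q(X-S)+\eps^2\|\dot X\|^2+\eps\nu\,\E[X_T^2].
\end{equation}

\subsection{Proof of Theorem \ref{thmRate}}

The bound on $\|\hat X^{\eta,N}-\hat X^0\|$ follows from \eqref{eqCoerc} and \eqref{eqExcess}. A square-integrable martingale $M$ satisfies
\[
\E\int_u^T(M_t-M_{t-u})^2\,\dd t=\int_u^T\big(\E[M_t^2]-\E[M_{t-u}^2]\big)\dd t\le u\,\E[M_T^2].
\]
Hence $w_G(\eps)\le C\eps$ by \eqref{eqG}. Since $S=\kappa G$ and $\kappa=S/G$, the quantities $\eps+w_S(\eps)$ and $\eps+w_\kappa(\eps)$ are comparable. It suffices to prove the two bounds with $w_S$ in place of $w_\kappa$.

For the upper bound, put $S_u:=x_0$ for $u<0$ and
\[
X_t:=\min\Big(1,\frac{T-t}\eps\Big)\,\frac1\eps\int_{t-\eps}^tS_u\,\dd u.
\]
Then $X\in x_0+\cA$ and $X_T=0$. For $t\in[\eps,T-\eps]$ we have $\eps\dot X_t=S_t-S_{t-\eps}$ and $(X_t-S_t)^2\le\eps^{-1}\int_0^\eps(S_t-S_{t-u})^2\dd u$. The remaining times have measure at most $2\eps$, and there $|X-S|+\eps|\dot X|\le3x_0$. So \eqref{eqExcess} is at most $C(\eps+w_S(\eps))$.

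For the lower bound, let $X\in x_0+\cA$. As in \cite[Proposition 2.4]{NV}, the triangle inequality gives
\[
w_S(\eps)^{1/2}\le2\|X-S\|+w_X(\eps)^{1/2}\le2\|X-S\|+\eps\|\dot X\|.
\]
For $t\le\eps$, Lemma~\ref{lemLimit} gives $c\le x_0-S_t\le|X_t-S_t|+\int_0^\eps|\dot X_u|\dd u$. Squaring and integrating over $[0,\eps]$ yields $c^2\eps\le2\|X-S\|^2+2\eps^2\|\dot X\|^2$. By \eqref{eqCoerc}, the expression \eqref{eqExcess} is thus at least a constant multiple of $\eps+w_S(\eps)$.\qed

\section{Proofs for Section \ref{secFine}}\label{secP2}

The map $h\mapsto\kappa(2-B)z^h$ acts on each path as an integral operator with a uniformly bounded kernel. Expanding the square in \eqref{eqQ} shows that $Q$ has the form \eqref{eqKernel}. Under Assumption~\ref{assJump}, the functional \eqref{eqExcess} therefore fits the framework of Appendix~\ref{appTrack}.

We call a process a \emph{regular target} if it belongs to $\cH^2$, is continuous at $T$, and the predictable finite variation part of its canonical decomposition is continuous outside $\cD$.

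\begin{lemma}\label{lemRegular}
Let $f$ be bounded, adapted and RCLL with no predictable jumps outside $\cD$. If $fG\in\cH^2$, then $fG$ is a regular target. This is the case if $f\in\cH^q$ for some $q>2$.
\end{lemma}

\begin{proof}
Both $f$ and $G$ are continuous at $T$. For a predictable time $\tau$, \eqref{eqG} gives
\[
\E[\Delta(fG)_\tau|\mathcal F_{\tau-}]=f_{\tau-}\E[\Delta G_\tau|\mathcal F_{\tau-}]=0\quad\text{on }\{\tau\in(0,T]\setminus\cD\}.
\]
The left side is the jump at $\tau$ of the predictable part of $fG$. This proves the first claim. For the second, write $\dd(fG)=f_-\dd G+G_-\dd f+\dd[f,G]$. The first two terms are in $\cH^2$. The total variation of the third is at most $[f]_T^{1/2}[G]_T^{1/2}$. This is in $L^2$ by H\"older's inequality, since $[G]_T$ has moments of all orders by \eqref{eqG}.
\end{proof}

\subsection{Proof of Theorem \ref{thmPath}}

Let $\kappa^n$ be the approximations of $\kappa$ from Lemma~\ref{lemBV}. By Lemma~\ref{lemRegular}, the processes $\kappa^nG$ are regular targets, and $\|\kappa^nG-S\|_*\to0$. Part i) thus follows from Theorem~\ref{thmUniform}. In part ii) we may consequently replace $\hat X^{\eta,N}$ by $\bar X:=\bar X^{\eta,N}$. Clearly a) implies b).

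Assume b). For $s\in\cD$, \eqref{eqFilter} gives $\bar X_s\to S_{s-}+\theta_s$. The completed graph of $\hat X^0$ is compact, so it must contain the point $(s,S_{s-}+\theta_s)$ a.s. This is the condition on $\theta_s$. Next, suppose that $\nu\le\nu_0<\infty$ along a sequence $\eta\to0$. Along this sequence, \eqref{eqFilter} yields
\[
\lim_{\delta\to0}\ \liminf_{\eta\to0}\ \inf_{t\in[T-\delta,T]}\bar X_t\ge\frac{\varphi_T}{\nu_0+\varphi_T}S_T>0.
\]
The graph of $\bar X$ then stays away from the point $(T,0)$ of the graph of $\hat X^0$, which contradicts b). Hence c) holds.

Assume c), and fix a path and $\delta>0$. Choose an RCLL step function $S'$ with $(S-S')^*\le\delta$ that has the same values and left limits as $S$ on $\cD\cup\{T\}$. Define $\bar X'$ by replacing $S$ with $S'$ in \eqref{eqU} and keeping all terms $\theta_s\ell^s$. Then $(\bar X-\bar X')^*\le\delta$. As $\delta$ is arbitrary, it is enough to show that $\bar X'\to S'\mathbf 1_{[0,T)}$ in the $\cM_1$ sense.

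Let $\mathcal R$ be the finite set that consists of $0$, $T$, the dates in $\cD$ and the jump times of $S'$. Outside any neighbourhood of $\mathcal R$, $\bar X'$ converges uniformly to $S'$. For $r\in\mathcal R\setminus\{T\}$, right-continuity of $\varphi$ gives
\[
\sup_{t>r}\Big|\exp\Big(-\frac1\eps\int_r^t\varphi_u\,\dd u\Big)-\ell^r_t\Big|\to0,
\]
with $\ell^r$ defined as in \eqref{eqProfile}. Near $r\in\mathcal R\cap(0,T)$, the function $\bar X'$ therefore equals, up to a uniformly vanishing error,
\[
S'_{r-}+\theta_r\ell^r_t\quad(t\le r),\qquad S'_r+(\theta_r-\Delta S'_r)\ell^r_t\quad(t>r),
\]
where $\theta_r:=0$ for $r\notin\cD$. By c), this is a continuous, monotone passage from $S'_{r-}$ to $S'_r$ on the time scale $\eps$. Near $0$ the corresponding function is $S'_0+(x_0-S'_0)\ell^0$. Near $T$ it is $S_T(1-\ell^T)$, because $\nu\to\infty$. Both are monotone as well. Match each passage with the corresponding vertical segment level by level, and match the remaining parts of the two graphs by time. The distance between the resulting parametrizations tends to zero, which proves a).\qed

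\subsection{Proofs of Theorem \ref{thmCost} and Corollary \ref{corHalf}}

By Lemma~\ref{lemRegular} with $f=\kappa$, the process $S$ is a regular target. Theorem~\ref{thmCost} now follows from \eqref{eqExcess} and Theorem~\ref{thmEnergy}.

In the corollary, the second assertion of the theorem allows us to replace $\hat X^{\eta,N}$ by $\bar X$. With $e:=U-S$,
\[
\bar X-S=e+\theta_T\ell^T,\qquad\eps\,\partial_t\bar X=-\varphi e+\varphi_T\theta_T\ell^T.
\]
Substituting $t=T-\eps u$ and using \eqref{eqFilter} and dominated convergence, we get $\E\int_0^T|e\,\theta_T|\ell^T\dd t=o(\eps)$. So the cross terms are negligible. Moreover $\theta_T\to-S_T$ and $\eps^{-1}\int_0^T(\ell^T)^2\dd t\to1/(2\varphi_T)$, both boundedly. The two limits follow from Lemma~\ref{lemFilter}~i) with $f=\varphi$ and $f=1/\varphi$.\qed

\subsection{Proof of Proposition \ref{propTarget}}

In this proof let $b:=\rho+\mu$, $v:=Y/\gamma$ and $Z:=X-v$. Then $\dot Z=b(X-Z)=bv$ and $Z_0=x_0$. If $X_T=\Xi$, integration by parts gives
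\begin{equation}\label{eqJXi}
2\,\E\int_0^TY\,\dd X=\gamma_T\E\big[(\Xi-Z_T)^2\big]+\|\varphi(X-Z)\|^2.
\end{equation}
The right side defines the extension. The map $X\mapsto v$ is an affine isomorphism of the space of progressively measurable, square-integrable processes, with inverse $X=v+x_0+\int_0^\cdot bv\,\dd t$. So there is a unique minimizer $S$, and the right side of \eqref{eqJXi} equals $2V^0_\Xi+Q(X-S)$ for a coercive form $Q$ of the type \eqref{eqKernel}.

At the minimizer, the first-order condition in $v$ reads $\varphi^2v=bM$, where $M_t:=\gamma_T\E_t[\Xi-Z_T]$. This square-integrable martingale is continuous at $T$, because $\Xi-Z_T$ is $\mathcal F_{T-}$-measurable. The function $b\varphi^{-2}$ is deterministic, of finite variation and continuous outside $\cD$. Hence $S=Z+b\varphi^{-2}M$ is a regular target.

Choose $X^\Xi\in x_0+\cA$ with $X^\Xi_T=\Xi$. Then $S-X^\Xi$ is a regular target with the same jumps and quadratic variation as $S$, and
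\[
2(V^\eta_\Xi-V^0_\Xi)=\min_{g\in\cA,\ g_T=0}\Big\{Q\big(g-(S-X^\Xi)\big)+\eps^2\|\dot g+\dot X^\Xi\|^2\Big\}.
\]
Deleting $\dot X^\Xi$ changes the square root of this minimum by at most $\eps\|\dot X^\Xi\|=o(\sqrt\eps)$. The claim follows from Theorem~\ref{thmEnergy} with $x=0$, $\nu=\infty$ and target $S-X^\Xi$.\qed

\appendix

\section{Two approximation results}

The first lemma allows us to integrate by parts against weights that are not semimartingales.

\begin{lemma}\label{lemBV}
Let $f$ be bounded, adapted and RCLL. There are uniformly bounded, adapted RCLL processes $f^n$ such that $(f^n-f)^*\to0$ in probability, $f^n$ jumps only when $f$ does, and the total variation of each $f^n$ is bounded by a constant.
\end{lemma}

\begin{proof}
Let $j$ be the process that sums the first $m$ jumps of $f$ of absolute size greater than $\alpha$. Put $r:=f-j$, with $r_t:=r_0$ for $t<0$, and $p_t:=j_t+\delta^{-1}\int_{t-\delta}^tr_u\,\dd u$. The total variation of $p$ is bounded by a constant, and $p$ jumps only when $f$ does. If $f$ has at most $m$ such jumps, then $|\Delta r|\le\alpha$ and hence $\limsup_{\delta\to0}(p-f)^*\le\alpha$. Choose $\alpha$ small, then $m$ large, then $\delta$ small. Finally, truncate $p$ at the bounds of $f$.
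\end{proof}

\begin{lemma}\label{lemSob}
Let $\eps\le T$ and let $g$ be an absolutely continuous process. Then $\|g\|_*^2\le2\eps^{-1}\|g\|_\eps^2$. If $A$ is a continuous process with total variation in $L^2$, then
\[
\E\int_0^T|g|\,|\dd A|\le o(\eps^{-1/2})\,\|g\|_\eps\quad\text{as }\eps\to0,\text{ uniformly in }g.
\]
\end{lemma}

\begin{proof}
Partition $[0,T]$ into intervals $I_i$ with lengths in $[\eps,2\eps]$. Then
\[
\sup_{I_i}g^2\le\frac1\eps\int_{I_i}g^2\,\dd t+2\int_{I_i}|g\dot g|\,\dd t\le\frac2\eps\int_{I_i}(g^2+\eps^2\dot g^2)\,\dd t.
\]
Summing over $i$ gives the first claim. By the Cauchy--Schwarz inequality,
\[
\E\int_0^T|g|\,|\dd A|\le\sqrt{2/\eps}\;\|g\|_\eps\;\E\Big[\sum_i\Big(\int_{I_i}|\dd A|\Big)^2\Big]^{1/2}.
\]
The last factor tends to zero by continuity of $A$ and dominated convergence.
\end{proof}

\section{Convergence results for nonlocal tracking problems}\label{appTrack}

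This appendix does not use the liquidation model. Let $\cD\subset(0,T)$ be finite. Let $\varphi$ be adapted and RCLL with no predictable jumps outside $\cD$, and let $0<\underline\varphi\le\varphi\le\overline\varphi$ for two constants. Let $k(\omega,t,u)$ be bounded, measurable and symmetric in $(t,u)$, and put
\begin{equation}\label{eqKernel}
(\cK h)_t:=\int_0^Tk(t,u)h_u\,\dd u,\qquad Q(h,g):=\langle\varphi^2h,g\rangle+\langle\cK h,g\rangle.
\end{equation}
We assume that $Q(h):=Q(h,h)\ge c\|h\|^2$ for all progressively measurable $h$. For $x\in\R$, $\nu\in[0,\infty]$ and a progressively measurable target $S$ with $\|S\|<\infty$, let $\hat X$ be the minimizer over $x+\cA$ of
\[
F(X):=Q(X-S)+\eps^2\|\dot X\|^2+\eps\nu\,\E[X_T^2].
\]
A \emph{test process} is an element $g\in\cA$, with $g_T=0$ if $\nu=\infty$. If $F(X)<\infty$ and $g$ is a test process, then
\begin{equation}\label{eqConvex}
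F(X+g)\ge F(X)+2\,\Phi(X;g)+c\|g\|_\eps^2,
\end{equation}
where
\[
\Phi(X;g):=Q(X-S,g)+\eps^2\langle\dot X,\dot g\rangle+\eps\nu\,\E[X_Tg_T].
\]
The minimizer is characterized by $\Phi(\hat X;g)=0$ for all test processes $g$. Landau symbols refer to $\eps\to0$ and are uniform in $\nu$ and $g$.

If $S$ is RCLL with $\|S\|_*<\infty$ and $S_T=S_{T-}$, we define $U$, $\theta_s$, $\ell^s$ and $\bar X$ by \eqref{eqU}--\eqref{eqProfile}, with $x$ in place of $x_0$. For $S\in\cH^2$ we define $\Gamma$ by \eqref{eqGamma} in the same way. We put
\[
e:=U-S,\qquad L:=\bar X-U,\qquad\Theta:=|x|+S^*.
\]
The value $U_t$ is a weighted average of $x$ and of the values $S_u$, $u<t$. The total weight of $x$ and of the times $u\le t-\delta$ is at most $\exp(-\underline\varphi\delta/\eps)$. Hence $|U|\le\Theta$, $|e|\le2\Theta$ and, pathwise,
\begin{equation}\label{eqFilter}
\lim_{\eps\to0}e_{t-}=0\quad\text{for all }t\in(0,T],\qquad\lim_{\delta\to0}\ \limsup_{\eps\to0}\sup_{t\in[T-\delta,T]}|e_t|=0.
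\end{equation}

\subsection{Semimartingale targets}

In this subsection, $S$ is a regular target as defined in Section~\ref{secP2}. We first compute the cost of $U$ and the amount by which $U$ violates the first-order condition.

\begin{lemma}\label{lemFilter}
\begin{itemize}
\item[i)] For every bounded, adapted RCLL process $f$,
\[
\frac2\eps\int_0^Tf\varphi e^2\,\dd t\to f_0(x-S_0)^2+\int_0^Tf\,\dd[S]\quad\text{in }L^1.
\]
In particular, $\|e\|=O(\sqrt\eps)$.
\item[ii)] We have $\|\cK e\|=o(\sqrt\eps)$.
\item[iii)] For $g\in\cA$,
\[
R(g):=\langle\varphi^2e,g\rangle+\eps^2\langle\dot U,\dot g\rangle=-\eps\sum_{s\in\cD}\E[\varphi_s\Delta S_s\,g_s]+o(\sqrt\eps)\|g\|_\eps.
\]
\end{itemize}
\end{lemma}

\begin{proof}
Throughout the proof, $p$ is a bounded, adapted RCLL process whose total variation is bounded by a constant. We use that $\dd e=-\eps^{-1}\varphi e\,\dd t-\dd S$ and $e=e_--\Delta S$.

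i) The product rule $\dd(pe^2)=p_-\dd(e^2)+e^2\dd p$ and the identity $p_-\dd[S]+(\Delta S)^2\dd p=p\,\dd[S]$ give
\[
\frac2\eps\int_0^Tp\varphi e^2\,\dd t=p_0e_0^2+\int_0^Tp\,\dd[S]-p_Te_T^2-2\int_0^Tp_-e_-\,\dd S+\int_0^T(e_-^2-2e_-\Delta S)\,\dd p.
\]
The last three terms tend to zero in $L^1$. This follows from \eqref{eqFilter}, the bound $|e|\le2\Theta\in L^2$ and dominated convergence, combined with Davis' inequality for the martingale part of $S\in\cH^2$. This proves i) for $f=p$. The case $p=1$ shows that, for every bounded random variable $\zeta\ge0$,
\begin{equation}\label{eqUI}
\limsup_{\eps\to0}\frac1\eps\E\Big[\zeta\int_0^Te^2\,\dd t\Big]\le C\,\E\big[\zeta\,(e_0^2+[S]_T)\big].
\end{equation}
The general case follows from Lemma~\ref{lemBV} and \eqref{eqUI} with $\zeta=(f-f^n)^*$.

ii) Write $\cK e=\cK'(\varphi e)$, where $\cK'$ has the bounded kernel $k(t,u)/\varphi_u$. Let $\Pi_n$ be the operator on $L^2[0,T]$ that averages over the intervals of the $n$-th dyadic partition. Since $\int_0^t\varphi e\,\dd u=\eps(x-U_t)$, we have $\|\Pi_n(\varphi e)\|=O(\eps)$ for fixed $n$. The pathwise Hilbert--Schmidt norm $\zeta_n$ of $\cK'(\mathrm{Id}-\Pi_n)$ is uniformly bounded and tends to zero. By \eqref{eqUI},
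\[
\limsup_{\eps\to0}\eps^{-1}\|\cK e\|^2\le C\,\E\big[\zeta_n^2(e_0^2+[S]_T)\big],
\]
and the right side vanishes as $n\to\infty$.

iii) We have $R(g)=\E\int_0^T\varphi e(\varphi g-\eps\dot g)\,\dd t$. Let $p$ be one of the approximations of $\varphi$ from Lemma~\ref{lemBV}. Applying the product rule to $p\cdot(eg)$ yields
\begin{equation}\label{eqParts}
\frac1\eps\int_0^Tpe(\varphi g-\eps\dot g)\,\dd t=-p_Te_Tg_T+\int_0^Te_-g\,\dd p-\int_0^Tg\,\dd I,
\end{equation}
where $I:=\int_0^\cdot p_-\dd S+\int_0^\cdot\Delta S\,\dd p$. By \eqref{eqFilter}, $|e_T|+\int_0^T|e_-||\dd p|\to0$ in $L^2$. By Lemma~\ref{lemSob}, the first two terms on the right of \eqref{eqParts} therefore have expectation $o(\eps^{-1/2})\|g\|_\eps$.

The process $I$ belongs to $\cH^2$, does not depend on $\eps$, and satisfies $\Delta I=p\,\Delta S$. Let $A$ be its predictable finite variation part. For a predictable time $\tau$ we have $\Delta A_\tau=\E[p_\tau\Delta S_\tau|\mathcal F_{\tau-}]$. This vanishes on $\{\tau\in(0,T]\setminus\cD\}$, because there $p_\tau=p_{\tau-}$ and $\E[\Delta S_\tau|\mathcal F_{\tau-}]=0$. So $A$ is the sum of a continuous process $A^c$ and its jumps on $\cD$. Since $g^*\in L^2$, the integral of $g$ against $I-A$ is a martingale. Since $g_s$ is $\mathcal F_{s-}$-measurable, we obtain
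\[
\E\int_0^Tg\,\dd I=\E\int_0^Tg\,\dd A^c+\sum_{s\in\cD}\E[p_s\Delta S_s\,g_s].
\]
The first term on the right is $o(\eps^{-1/2})\|g\|_\eps$ by Lemma~\ref{lemSob}.

It remains to replace $p$ by $\varphi$ on the left of \eqref{eqParts} and in the last sum. Let $\zeta:=(\varphi-p)^*$. By \eqref{eqUI} and Lemma~\ref{lemSob},
\[
\limsup_{\eps\to0}\ \sup_{g\ne0}\frac{\big|R(g)+\eps\sum_{s\in\cD}\E[\varphi_s\Delta S_sg_s]\big|}{\sqrt\eps\,\|g\|_\eps}\le C\,\E\big[\zeta^2(\Theta^2+[S]_T)\big]^{1/2},
\]
where $C$ does not depend on $p$. By Lemma~\ref{lemBV}, the right side can be made arbitrarily small.
\end{proof}

The layers $L$ are chosen to cancel the defect in iii). Let
\[
a(f,g):=\langle\varphi^2f,g\rangle+\eps^2\langle\dot f,\dot g\rangle,\qquad m_s:=\varphi_{s-}+\varphi_s\quad(s\in\cD),\qquad m_T:=\varphi_T.
\]
By \eqref{eqTheta},
\begin{equation}\label{eqCancel}
\E[m_s\theta_s\zeta]=\E[\varphi_s\Delta S_s\,\zeta]\quad\text{for }s\in\cD\text{ and }\zeta\in L^2(\mathcal F_{s-}).
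\end{equation}

\begin{lemma}\label{lemLayer}
\begin{itemize}
\item[i)] We have $\|L\|_\eps=O(\sqrt\eps)$ and $\|\cK L\|=O(\eps)$. For $g\in\cA$,
\[
a(L,g)=\eps\sum_{s\in\cD\cup\{T\}}\E[m_s\theta_sg_s]+o(\sqrt\eps)\|g\|_\eps.
\]
\item[ii)] For small $\eps$ there is $\tilde X\in x+\cA$ with $\|\tilde X-\bar X\|_\eps=o(\sqrt\eps)$. It satisfies $\tilde X_T=0$ if $\nu=\infty$, and $(\nu+\varphi_T)\tilde X_T=\varphi_TS_T+o(1)$ in $L^2$ if $\nu<\infty$.
\end{itemize}
\end{lemma}

\begin{proof}
i) Each $|\theta_s|$ is bounded by a square-integrable random variable that does not depend on $\nu$ or $\eps$. Moreover, $\ell^s_t+\eps|\dot\ell^s_t|\le C\exp(-\underline\varphi|t-s|/\eps)$. This gives the two bounds. Pathwise integration by parts yields
\[
\int_0^s(\varphi_{s-}^2\ell^sg+\eps^2\dot\ell^s\dot g)\,\dd t=\eps\varphi_{s-}g_s,\qquad
\int_s^T(\varphi_s^2\ell^sg+\eps^2\dot\ell^s\dot g)\,\dd t=\eps\varphi_s(g_s-\ell^s_Tg_T).
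\]
Multiply by $\theta_s$ and take expectations. For $s<T$, the term containing $\ell^s_T$ is negligible by Lemma~\ref{lemSob}. Replacing $\varphi_{s-}^2$ and $\varphi_s^2$ in the integrals by $\varphi_t^2$ causes an error $o(\sqrt\eps)\|g\|$. This follows from the Cauchy--Schwarz inequality, the substitution $t=s+\eps u$ and dominated convergence.

ii) For $s\in\cD\cup\{T\}$ let $\psi_s:=\varphi_{s-\sqrt\eps}$ and
\[
\tilde\ell^s_t:=\frac{\big(\exp(-\psi_s(s-t)/\eps)-\exp(-\psi_s/\sqrt\eps)\big)^+}{1-\exp(-\psi_s/\sqrt\eps)}\quad(t\le s),\qquad\tilde\ell^s_t:=\ell^s_t\quad(t>s).
\]
This process is adapted and absolutely continuous, vanishes on $[0,s-\sqrt\eps]$, and equals $1$ at time $s$. Since $\psi_s\to\varphi_{s-}$, the same substitution shows that
\begin{equation}\label{eqEll}
\frac1\eps\int_0^T\Big((\tilde\ell^s-\ell^s)^2+\eps^2\big(\partial_t(\tilde\ell^s-\ell^s)\big)^2\Big)\dd t\to0\quad\text{pathwise and boundedly.}
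\end{equation}
With $\beta:=\nu/(\nu+\psi_T)$, define
\[
\tilde U:=U+\sum_{s\in\cD}\E_{s-\sqrt\eps}[\theta_s]\,\tilde\ell^s,\qquad\tilde X:=(1-\beta\tilde\ell^T)\,\tilde U.
\]
Then $\tilde X\in x+\cA$, and
\[
\tilde X-\bar X=\sum_{s\in\cD}\big(\E_{s-\sqrt\eps}[\theta_s]\tilde\ell^s-\theta_s\ell^s\big)-S_T\Big(\beta\tilde\ell^T-\frac\nu{\nu+\varphi_T}\ell^T\Big)-\beta\tilde\ell^T(\tilde U-S_T).
\]
Each of the three terms is $o(\sqrt\eps)$ in $\|\cdot\|_\eps$. For the first, use \eqref{eqEll} and the $L^2$ convergence of $\E_{s-\sqrt\eps}[\theta_s]$ to the $\mathcal F_{s-}$-measurable variable $\theta_s$. For the second, use \eqref{eqEll} and $|\beta-\nu/(\nu+\varphi_T)|\le C|\psi_T-\varphi_T|$. For the third, note that \eqref{eqFilter} and $\eps\dot U=-\varphi e$ give
\[
\sup_{t\in[T-\sqrt\eps,T]}\big(|\tilde U_t-S_T|+\eps|\partial_t\tilde U_t|\big)\to0\quad\text{in }L^2.
\]
The claims on $\tilde X_T$ follow from $\tilde X_T=\psi_T\tilde U_T/(\nu+\psi_T)$.
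\end{proof}

\begin{theorem}\label{thmEnergy}
If $S$ is a regular target, then, uniformly in $\nu\in[0,\infty]$,
\[
F(\hat X)=\eps\,\Gamma(\nu)+o(\eps),\qquad\|\hat X-\bar X\|_\eps=o(\sqrt\eps),\qquad\|\hat X-\bar X\|_*=o(1).
\]
\end{theorem}

\begin{proof}
Let $\Lambda:=\tilde X-U\in\cA$, so that $\tilde X-S=e+\Lambda$ and $\|\Lambda-L\|_\eps=o(\sqrt\eps)$. By the two lemmas, $\|\tilde X-S\|=O(\sqrt\eps)$ and $\|\cK(\tilde X-S)\|=o(\sqrt\eps)$. For a test process $g$, they give, together with \eqref{eqCancel},
\begin{align*}
\Phi(\tilde X;g)&=R(g)+a(L,g)+\eps\nu\,\E[\tilde X_Tg_T]+o(\sqrt\eps)\|g\|_\eps\\
&=\eps\,\E\big[(\varphi_T\theta_T+\nu\tilde X_T)g_T\big]+o(\sqrt\eps)\|g\|_\eps.
\end{align*}
If $\nu=\infty$, then $g_T=0$. If $\nu<\infty$, then $\varphi_T\theta_T+\nu\tilde X_T=o(1)$ in $L^2$ by Lemma~\ref{lemLayer}~ii), and Lemma~\ref{lemSob} applies. In both cases $\Phi(\tilde X;g)=o(\sqrt\eps)\|g\|_\eps$. Taking $g=\hat X-\tilde X$ in \eqref{eqConvex} gives
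\[
0\ge F(\hat X)-F(\tilde X)\ge c\|g\|_\eps^2-o(\sqrt\eps)\|g\|_\eps.
\]
Hence $\|g\|_\eps=o(\sqrt\eps)$ and $F(\hat X)=F(\tilde X)+o(\eps)$. This proves the second assertion, and the third follows from Lemma~\ref{lemSob}.

It remains to evaluate $F(\tilde X)$. Since $\eps\dot U=-\varphi e$,
\[
F(\tilde X)=2\|\varphi e\|^2+2R(\Lambda)+a(L,\Lambda)+\eps\nu\,\E[\tilde X_T^2]+o(\eps).
\]
By Lemma~\ref{lemSob}, $\Lambda_s=L_s+o(1)=\theta_s+o(1)$ in $L^2$ for $s\in\cD\cup\{T\}$. After division by $\eps$ and up to $o(1)$, the four terms are therefore
\[
\E\Big[\varphi_0e_0^2+\int_0^T\varphi\,\dd[S]\Big],\qquad-2\sum_{s\in\cD}\E[m_s\theta_s^2],\qquad\sum_{s\in\cD\cup\{T\}}\E[m_s\theta_s^2],\qquad\E\Big[\frac{\nu\varphi_T^2S_T^2}{(\nu+\varphi_T)^2}\Big].
\]
Here we used \eqref{eqCancel} for the second term, and the last term is zero if $\nu=\infty$. Their sum is $\Gamma(\nu)$.
\end{proof}

\subsection{General targets}

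To pass to targets that are not semimartingales, we need a maximum principle that is uniform in $\eps$ and $\nu$.

\begin{lemma}\label{lemMax}
Let $k=0$ and $x=0$. Let $S$ be progressively measurable with $|S_t|\le\E_t[\zeta]$ a.s.\ for almost every $t$, where $0\le\zeta\in L^2$. Then $\|\hat X\|_*\le2(\overline\varphi/\underline\varphi)^2\,\E[\zeta^2]^{1/2}$.
\end{lemma}

\begin{proof}
Let $\nu<\infty$. We use the feedback form of the optimizer, cf.~\cite{BSV,BV}. By truncation and comparison, as in Section~\ref{secP1}, the equation
\[
P_t=\E_t\Big[\nu+\frac1\eps\int_t^T(\varphi_u^2-P_u^2)\,\dd u\Big]
\]
has a solution with $\underline P\le P\le\nu\vee\overline\varphi$. Here $\underline P_t:=\underline\varphi\tanh(\underline\varphi(T-t)/\eps)$ solves the same equation with $(\underline\varphi,0)$ in place of $(\varphi,\nu)$. Define
\[
A_t:=\frac1\eps\E_t\int_t^T\exp\Big(-\frac1\eps\int_t^uP_r\,\dd r\Big)\varphi_u^2S_u\,\dd u.
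\]
Then
\[
|A_t|\le\E_t[\zeta]\,\frac{\overline\varphi^2}\eps\int_t^T\exp\Big(-\frac1\eps\int_t^u\underline P_r\,\dd r\Big)\dd u=(\overline\varphi/\underline\varphi)^2\,\underline P_t\,\E_t[\zeta].
\]
Let $X$ solve $\eps\dot X=A-PX$ with $X_0=0$. As $\underline P\le P$, variation of constants gives $X^*\le(\overline\varphi/\underline\varphi)^2\sup_t\E_t[\zeta]$. Doob's inequality yields the asserted bound for $X$.

To see that $X=\hat X$, let $v:=A-PX$. The drifts of $A$ and $P$ are $(PA-\varphi^2S)/\eps$ and $(P^2-\varphi^2)/\eps$. Hence $v-\eps^{-1}\int_0^\cdot\varphi^2(X-S)\,\dd t$ is a local martingale, and its supremum is square-integrable. Moreover $v_T=-\nu X_T$. For $g\in\cA$, integration by parts gives
\[
-\eps\nu\,\E[X_Tg_T]=\eps\,\E[v_Tg_T]=\langle\varphi^2(X-S),g\rangle+\eps^2\langle\dot X,\dot g\rangle,
\]
which is the first-order condition.

As $\nu\to\infty$ for fixed $\eps$, the minimal values stay below the one for $\nu=\infty$. So the minimizers are bounded in $\cA$, and their terminal values tend to zero in $L^2$. By weak lower semicontinuity, every weak limit point is the minimizer for $\nu=\infty$. The bound carries over because $\|\cdot\|_*$ is convex and continuous on $\cA$.
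\end{proof}

\begin{theorem}\label{thmUniform}
Suppose that there are regular targets $S^n$ with $\|S-S^n\|_*\to0$. Then $\|\hat X-\bar X\|_*\to0$ as $\eps\to0$, uniformly in $\nu\in[0,\infty]$.
\end{theorem}

\begin{proof}
Let $h:=\hat X-S$. Inserting the minimizer for the target $S^n$ into $F$ and using Theorem~\ref{thmEnergy}, we get $c\|h\|^2\le F(\hat X)\le C\|S-S^n\|^2+O(\eps)$ for each $n$. Hence $\|h\|=o(1)$.

Let $r$ be the optional projection of $-\varphi^{-2}\cK h$. Then $|r_t|\le C\,\E_t\int_0^T|h_u|\,\dd u$, and $Q(h,g)=\langle\varphi^2(\hat X-S-r),g\rangle$ for all $g\in\cA$. By the first-order condition, $\hat X$ is also the minimizer of the problem with kernel $0$ and target $S+r$.

Let $\hat X^n$ be the minimizer of the problem with kernel $0$ and target $S^n$. By linearity, $\hat X-\hat X^n$ is the minimizer for kernel $0$, initial value $0$ and target $S-S^n+r$. Lemma~\ref{lemMax} with $\zeta=(S-S^n)^*+C\int_0^T|h_u|\,\dd u$ gives
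\[
\|\hat X-\hat X^n\|_*\le C\big(\|S-S^n\|_*+\|h\|\big).
\]
Let $\bar X^n$ be the process \eqref{eqProfile} for the target $S^n$. By \eqref{eqU} and \eqref{eqTheta}, $\|\bar X-\bar X^n\|_*\le C\|S-S^n\|_*$. By Theorem~\ref{thmEnergy}, $\|\hat X^n-\bar X^n\|_*=o(1)$ for each $n$. Altogether,
\[
\limsup_{\eps\to0}\ \sup_\nu\|\hat X-\bar X\|_*\le C\|S-S^n\|_*,
\]
and the claim follows as $n\to\infty$.
\end{proof}

\end{document}
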